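# Safe Bayesian Optimization in Nearly the Fewest Rounds and Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe optimizer may try a decision only after earlier observations have certified it, so it must repeatedly wait for feedback. The expansion guarantee for StageOpt (Sui et al., 2018) and its later refinements wait after every evaluation. We study how much waiting is necessary. Our algorithm, ScreenOpt, certifies everything that is $\epsilon$-reachable in $r$ steps within $\tilde O(r)$ rounds of parallel evaluations. For any kernel with information gain $\gamma$, it uses $\tilde O(\gamma/\epsilon^2)$ evaluations in total, however large $r$ or the safe region is, and it needs no Lipschitz assumption. For the Matérn-$\nu$ kernel on $[0,1]^d$ and polynomially small failure probability, we show that the minimax number of rounds is $\epsilon^{-1/\nu-2(d-1)/(2\nu+d)}$ up to logarithmic factors. This exponent stays bounded as the dimension grows. ScreenOpt attains this rate and the minimax number of evaluations simultaneously.

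## 1. Introduction

Safe Bayesian optimization maximizes an unknown utility without ever violating unknown constraints. The learner starts from a few decisions known to be safe, and uses noisy measurements to certify more of them (Sui et al., 2015).

This process has two costs: the number of evaluations, and the number of times the learner must wait for results. In a dose-escalation study, for instance, many patients can be treated at once, but side effects may take weeks to appear. The evaluations then determine the size of the study, and the rounds of feedback determine its duration.

The main theorem of Sui et al. (2018) bounds both costs by one number. It states that StageOpt safely certifies the $\epsilon$-reachable region after $t$ sequential evaluations once

$$\frac{t}{\beta_t^2\,\gamma_{nt}}\ \gtrsim\ \frac{|\bar R_0(S_0)|+1}{\epsilon^2}.\tag{1}$$

Here $n$ is the number of constraints, $\bar R_0(S_0)$ is the reachable region, $\gamma_t$ is the maximal information gain, and $\beta_t^2$ grows like $\gamma_t$.

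**Our contributions.** We strengthen this theorem by bounding the two costs separately and making both nearly optimal at once.

- ScreenOpt spends logarithmically many rounds per reachability step and $\tilde O(\gamma/\epsilon^2)$ evaluations overall (Theorem 1). This holds for a reachability operator that uses all the prior knowledge and contains the Lipschitz operator.
- At high confidence, no safe algorithm outruns the noiseless version of this operator on any instance, however many evaluations it makes (Theorem 2).
- For Matérn kernels we determine the minimax number of rounds at high confidence, up to logarithms (Theorem 3).

The table compares guarantees for a region that is reachable in $r$ steps. It omits logarithms, the noise level and the norm bound. In each row, $\gamma$ is taken at that row's number of evaluations.

| Method | Evaluations | Rounds |
|---|---|---|
| Sui et al. (2018) | $\lvert\bar R_0(S_0)\rvert\,\gamma^2/\epsilon^2$ | one per evaluation |
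| Prajapat et al. (2024) | $\gamma^2/\epsilon^2$ | one per evaluation |
| Measure every newly certified point | $\lvert\bar R_0(S_0)\rvert/\epsilon^2$ | $r$ |
| ScreenOpt | $\gamma/\epsilon^2$ | $\min\{r,\gamma\}$ |

## 2. Related Work

Bounds of the form (1) go back to SafeOpt (Sui et al., 2015). The strongest published general-kernel bound we know is that of Prajapat et al. (2024), who remove the factor $|\bar R_0(S_0)|$ but keep $\beta_t^2\gamma_t$. Bottero et al. (2024) and Hübotter et al. (2024) analyze information-based sampling rules, also sequentially. The third row of the table is a simple scheme noted by Losalka and Scarlett (2023).

Without constraints, $O(\log\log T)$ batches give near-optimal regret over $T$ evaluations (Li and Scarlett, 2022; Ma et al., 2026). Our lower bound shows that safety makes polynomially many batches necessary. Calandriello et al. (2022) reduce feedback by evaluating a few points many times, as we do.

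Confidence intervals for a fixed design do not need the factor $\sqrt{\gamma_t}$ in $\beta_t$ (Vakili et al., 2021a). For adaptive designs this factor cannot be removed in general (Lattimore, 2023; Hu and Simchi-Levi, 2026). Safe expansion is inherently adaptive, and this is the main obstacle here.

We combine several known ideas. Checking a working predictor against protected data comes from Hardt and Rothblum (2010) and Dwork et al. (2015). Our predictor updates only on mistakes, like that of Cesa-Bianchi et al. (2005). We make it uniformly accurate by reweighting and taking medians, following Clarkson (1995) and Dwork et al. (2010). Using bounds to skip evaluations in exact Gumbel-max sampling follows Maddison et al. (2014). Certifying values by a convex program over an RKHS ball appears in Scharnhorst et al. (2023).

The Matérn analysis uses the adaptive partitions of Birman and Solomyak (1967), the determinant argument of Awerbuch and Kleinberg (2004), and bump functions as in Bull (2011). The lower bound on evaluations is the standard argument of Scarlett et al. (2017) and Cai and Scarlett (2021).

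## 3. Problem Statement

The domain $D$ is finite, and we treat a continuous domain in Theorem 3. There is an unknown utility $f$ and there are unknown safety functions $g_1,\dots,g_n$. A point $x$ is *safe* if $g_i(x)\ge h_i$ for all $i$. A nonempty safe seed set $S_0$ is given.

**Regularity assumptions.** The kernel $k$ satisfies $k(x,x)\le1$. We assume $\|f\|_k\le B$ and $g_i\in\mathcal G_i$, where

$$\mathcal G_i=\{u:\ \|u\|_k\le B,\ \ u\text{ is }L_i\text{-Lipschitz},\ \ u\ge h_i\text{ on }S_0\}.$$

We allow $L_i=\infty$, meaning that no Lipschitz bound is known.

**Feedback model.** In each *round* the learner chooses a finite batch of points, with repetitions allowed, and then sees all the results. An *evaluation* at $x$ returns $f(x)$ and all $g_i(x)$ with additive noise. The noise variables are independent, centered and $\sigma$-sub-Gaussian, with laws depending only on the point and the function. This includes the Gaussian model of Sui et al. (2018). Appendix B treats dependent noise.

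For a list $Z$ of points with kernel matrix $K_Z$, data $y$ and a parameter $\lambda>0$, the ridge estimate and its variance are

$$k_Z(x)^\top(K_Z+\lambda I)^{-1}y,\qquad \sigma_Z^2(x)=k(x,x)-k_Z(x)^\top(K_Z+\lambda I)^{-1}k_Z(x).$$

The maximal information gain is $\gamma_t=\max_{|Z|\le t}\frac12\log\det(I+\sigma^{-2}K_Z)$.

**Safe optimization.** The reachability operator of Sui et al. (2018) is

$$R_\epsilon(S)=S\cup\{x:\ \forall i\ \exists x'\in S,\ g_i(x')-\epsilon-L_i\operatorname{dist}(x',x)\ge h_i\}.$$

We use the set of all points whose safety follows from knowing the constraints on $S$ to accuracy $\epsilon$:

$$V_\epsilon(S)=S\cup\{x:\ u(x)\ge h_i\text{ for all }i\text{ and all }u\in\mathcal G_i\text{ with }\max_S|u-g_i|\le\epsilon\}.$$

Both operators are monotone in $S$. Any such $u$ satisfies $u(x)\ge g_i(x')-\epsilon-L_i\operatorname{dist}(x',x)$ for $x'\in S$, so $R_\epsilon(S)\subseteq V_\epsilon(S)$. A superscript $r$ denotes the $r$-fold iterate, and a bar denotes the limit. The goal is to certify $\bar V_\epsilon(S_0)$ safely and then maximize $f$ over the certified set.

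## 4. Algorithm

**Overview.** ScreenOpt keeps two independent data sets. *Screening data* are collected on a small design and estimate the constraints on the whole certified set $S$. *Reference data* are direct measurements of individual points. Every expansion decision is defined through the reference data alone, as if all of $S$ had been measured directly. The screening data only identify the few reference measurements that can affect a decision. Consequently, the screening noise does not influence the screening design.

The parameters are

$$\Lambda=\Big\lceil\log\frac{16n|D|^2}{\delta}\Big\rceil,\quad J=128\Lambda,\quad \theta=\frac\epsilon5,\quad \tau=\frac{\theta}{8J},\quad \lambda=\frac{\tau^2}{4B^2},\quad b=\Big\lceil\frac{8\sigma^2\Lambda}{\tau^2}\Big\rceil.$$

A *block* is the average of $b$ evaluations at one point. The reference block at $x$ is written $Y(x)=(Y_i(x))_{i\le n}$. It is measured the first time it is requested and then stored.

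**Stage One: Safe region expansion.** The stage has three components.

*Screening estimate.* For a list $Z\subseteq S$, let $H_i$ be the ridge estimate of $g_i$ from one screening block at each point of $Z$.

*Predictor.* For a list $P\subseteq S$, set $q_i=Y_i$ on $P$. Off $P$, let $q_i$ be the ridge estimate from the values of $Y_i$ on $P$. To *show* a pair $(x,i)$ to the predictor means to check whether $|q_i(x)-Y_i(x)|>\theta$. If so, this is a *mistake* and $x$ is appended to $P$. No point is appended twice.

*Lottery.* The options are the pairs $(x,i)$ with $x\in S$, and possibly a null option with a fixed score. The score of $(x,i)$ is a known $(J/\theta)$-Lipschitz function of $Y_i(x)$. Independent standard Gumbel variables are added to the scores, and the largest total wins. Thus an option wins with probability proportional to the exponential of its score.

To carry out a lottery, the algorithm first computes the totals with $H$ in place of $Y$. It shortlists the options within $1/2$ of the largest of these totals, and requests $Y(x)$ for the shortlisted pairs. It then selects the shortlisted option with the largest true total.

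Let $\ell(t)=\min\{1,\max\{0,|t|/\theta-1\}\}$.

> **Algorithm 1: ScreenOpt, expansion stage.** Start with $S=S_0$ and empty lists $Z$ and $P$. Repeat the following *phase* until it leaves $S$ unchanged. Empty batches are skipped.
>
> 1. **Screen.** While some $x\in S$ has $\sigma_Z^2(x)>\lambda$, append the first such $x$, in a fixed order on $D$, to $Z$. In one round, take a screening block at each new point. Recompute $H$.
> 2. **Test.** In one round, hold a lottery with scores $(J/\theta)|q_i(x)-Y_i(x)|$ and a null option of score $3J/2$. If the null option wins, set $v=q$ and go to step 4. Otherwise show the winner to the predictor.
> 3. **Repair.** Set $m_1=1$. For $j=1,\dots,J$:
>    - In one round, hold $m_j$ independent lotteries with no null option and scores $a_j(x,i)=\sum_{l<j}\ell\big(q_i^l(x)-Y_i(x)\big)$.
>    - Show the winners to the predictor in order. Choose one of the $m_j$ positions uniformly at random, and let $q^j$ be the predictor just before that position.
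>    - Set $m_{j+1}=2m_j$ if there were more than $m_j/8$ mistakes, and $m_{j+1}=m_j$ otherwise.
>
>    Let $v_i(x)$ be a median of $q_i^1(x),\dots,q_i^J(x)$.
> 4. **Expand.** Add to $S$ every $x$ such that $u(x)\ge h_i$ for all $i$ and all $u\in\mathcal G_i$ with $\max_S|u-v_i|\le\epsilon/2$.

Step 4 amounts to at most $n|D|$ finite-dimensional convex programs.

**Stage Two: Utility optimization.** Once $S$ is fixed, a nonadaptive design suffices, as in Vakili et al. (2021a). For a utility tolerance $\zeta$, run step 1 once for $f$ with an empty list, fresh data and $\tau=\zeta/2$. Return the maximizer $\hat x$ of the resulting estimate over $S$.

**Comparison between StageOpt and ScreenOpt.** Both algorithms expand first and optimize afterwards. StageOpt uses the same observations to choose its design and to build its intervals, which is why it needs $\beta_t$. ScreenOpt separates these roles.

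## 5. Theoretical Results

Call a list *independent* if each of its points has variance greater than $\lambda$ given the preceding points. Let $\Gamma$ be the greatest length of an independent list in $D$, or $1$ if that is larger. This is a form of the eluder dimension (Russo and Van Roy, 2013).

**Theorem 1.** *There are absolute constants $C,C'$ such that, for every instance of Section 3 and all $\epsilon>0$ and $\delta\in(0,1)$, the following hold jointly with probability at least $1-\delta$.*

1. *Every evaluated point and every point of $S$ is safe.*
2. *For every $r\ge1$, after at most $130\Lambda r$ rounds, $S\supseteq V_\epsilon^r(S_0)\supseteq R_\epsilon^r(S_0)$.*
3. *The expansion stage ends with $S\supseteq\bar V_\epsilon(S_0)\supseteq\bar R_\epsilon(S_0)$. It takes at most $C\Lambda\Gamma$ rounds and $C\Lambda\Gamma(1+\sigma^2\Lambda^3/\epsilon^2)$ evaluations. If an integer $t$ satisfies*
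$$\frac{t}{1+\gamma_t}\ \ge\ C'\Big(\Lambda+\frac{\sigma^2\Lambda^2(B^2+\Lambda^2)}{\epsilon^2}\Big),\tag{2}$$
*then $\Gamma\le3\gamma_t+1$ and the stage uses at most $t$ evaluations.*
4. *After one more round, $f(\hat x)\ge\max_{\bar V_\epsilon(S_0)}f-\zeta$.*

Compared with (1), condition (2) replaces $|\bar R_0(S_0)|$ and one factor of $\gamma_t$ by powers of a logarithm. The number of constraints appears only inside that logarithm.

All proofs are in Appendix A. For Theorem 1 we study an ideal run that sees every reference block. Its predictor makes at most $2\Gamma$ mistakes over all phases, and the repair batches are charged to these mistakes. The ideal run is independent of the screening noise, so fixed-design bounds apply to $H$. They imply that the real run makes exactly the same decisions.

For the lower bounds, the noise is $N(0,\sigma^2)$ and the algorithm's output set is treated as a final batch. An algorithm is *$\delta$-safe* if, on every instance, all its batches are safe with probability at least $1-\delta$.

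**Theorem 2.** *For every $\delta$-safe algorithm and every instance, with probability at least $1-|D|\delta$, the $j$-th batch lies in $V_0^j(S_0)$ for all $j$.*

So for $\delta\ll1/|D|$, the pace in Theorem 1 is optimal on each instance, up to the factor $130\Lambda$ and the tolerance $\epsilon$. For Matérn kernels, the tolerance costs only logarithms in the worst case, as we show next.

Let $X=[0,1]^d$, and let $k$ be a Matérn kernel with smoothness $\nu>0$. An instance is one constraint $g$ with $\|g\|_k\le B$ and threshold $0$, together with a seed $x_0$ satisfying $g(x_0)\ge\epsilon$. Let $\mathcal C$ be the path component of $x_0$ in $\{g\ge\epsilon\}$. An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, with probability at least $1-\delta$ all its batches are safe and its output contains $\mathcal C$. Put

$$\kappa=\frac B\epsilon,\qquad \omega=\frac1\nu+\frac{2(d-1)}{2\nu+d}.$$

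**Theorem 3.** *There are $c,C>0$, depending only on $d$ and the kernel, such that the following hold for $\kappa\ge C$ and $\delta\le1/4$.*

1. *ScreenOpt, run on a suitable grid, is $(\epsilon,\delta)$-correct. On the same event of probability at least $1-\delta$, it uses at most*
$$C\kappa^{\omega}\log\kappa\,\log\frac\kappa\delta\ \text{ rounds}\quad\text{and}\quad C\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\kappa^{d/\nu}\log^{5+d/\nu}\frac\kappa\delta\ \text{ evaluations.}$$
2. *If $\delta\le c\kappa^{-d/\nu}$, there is an instance on which every $(\epsilon,\delta)$-correct algorithm uses at least $c\kappa^\omega$ rounds with probability at least $1/2$.*
3. *There is an instance on which every $(\epsilon,\delta)$-correct algorithm uses at least $c\sigma^2\epsilon^{-2}\kappa^{d/\nu}\log(1/\delta)$ evaluations in expectation.*

**Discussion.** The exponent $\omega$ has a geometric meaning. One round advances the certified frontier by about $\kappa^{-1/\nu}$. The longest maze that the norm bound allows has length about $\kappa^{2(d-1)/(2\nu+d)}$. Since $\omega<2+1/\nu$ in every dimension, the exponent for rounds stays bounded, while the exponent for evaluations grows linearly in $d$.

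For $\nu>1$, all functions in the norm ball share a Lipschitz constant, and $\bar R_\epsilon(\{x_0\})\subseteq\mathcal C$. The lower-bound proofs then apply unchanged to the weaker goal of certifying $\bar R_\epsilon(\{x_0\})$.

As an example, take $d=2$ and $\nu=5/2$, so that $\gamma_t$ is of order $t^{2/7}$ up to logarithms. The bound of Prajapat et al. (2024) gives about $\epsilon^{-14/3}$ evaluations and as many rounds. Theorem 3 gives about $\epsilon^{-14/5}$ evaluations in $\epsilon^{-24/35}$ rounds.

## 6. Conclusion & Discussion

Safe expansion can keep pace with reachability while using a number of evaluations nearly linear in the information gain. For Matérn kernels at high confidence, one algorithm is minimax optimal in both rounds and evaluations, up to logarithms.

The results concern a new algorithm and do not sharpen the analysis of StageOpt's own sampling rule. Our constants are large, and we have not run experiments. When $\gamma_t$ is only polylogarithmic, the powers of $\Lambda$ can outweigh the saving in evaluations over Prajapat et al. (2024). Finally, the lower bounds on rounds require a small failure probability. For constant $\delta$, risky randomized jumps might save rounds, and we leave that regime open.

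## A. Proofs

### A.1 General kernels

**Note.** Draw in advance a reference block and a screening block at every point of $D$, along with all the internal randomness. Each block is measured at most once, so this does not change the law of the algorithm. The *ideal run* follows Algorithm 1 but decides each lottery from the true totals of all options. It never reads a screening block. Either run has at most $|D|$ phases. Lemmas 3–6 concern the ideal run.

**Lemma 1.** *An independent list of length $m$ has distinct points and satisfies $\log\det(I+K_Z/\lambda)\ge m\log2$. If $t\ge\lceil\sigma^2/\lambda\rceil(3\gamma_t+1)$, then $\Gamma\le3\gamma_t+1$.*

*Proof.* A point already in a list has variance below $\lambda$, which gives distinctness. The determinant is the product over the list of $1+(\text{variance given the preceding points})/\lambda$, and each factor exceeds $2$.

Repeating each point $\lceil\sigma^2/\lambda\rceil$ times gives information gain at least $(m/2)\log 2>m/3$. For $m=\lfloor3\gamma_t\rfloor+1$, this would use at most $t$ points and exceed $\gamma_t$. So no independent list has that length. ∎

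**Lemma 2.** *Fix $Z$ and $x$ with $\sigma_Z^2(x)\le\lambda$. Then $\Pr(|H_i(x)-g_i(x)|>\tau)\le2e^{-\Lambda}$.*

*Proof.* With $w=(K_Z+\lambda I)^{-1}k_Z(x)$, expanding the square gives

$$\sigma_Z^2(x)=\Big\|k(x,\cdot)-\sum_{z\in Z}w_zk(z,\cdot)\Big\|_k^2+\lambda\|w\|^2.$$

Hence the bias is at most $B\sqrt\lambda=\tau/2$, and $\|w\|\le1$. The noise term is sub-Gaussian with variance proxy $\sigma^2/b$. Its absolute value exceeds $\tau/2$ with probability at most $2e^{-b\tau^2/(8\sigma^2)}\le2e^{-\Lambda}$. ∎

**Lemma 3.** *With probability at least $1-e^{-\Lambda}$, the whole run makes at most $2\Gamma$ mistakes.*

*Proof.* Let $M=2\Gamma+1$. Fix distinct points $z_1,\dots,z_M$, indices $i_1,\dots,i_M$ and signs $s_1,\dots,s_M$. We bound the probability that showing these pairs in order produces $M$ mistakes whose residuals $Y-q$ have these signs.

Let $\sigma_j^2$ be the variance of $z_j$ given its predecessors, and let $I=\{j:\sigma_j^2\le\lambda\}$. Deleting conditioning points increases variances, so the points outside $I$ form an independent list. Thus $|I|\ge M-\Gamma\ge M/2$.

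Let $K$ be the kernel matrix of the $M$ points, let $K+\lambda I_M=TT^\top$ be the Cholesky factorization, and put $A=\sqrt\lambda\,T^{-1}$. For any data vector $y$, the entry $(Ay)_j$ is the residual of the ridge prediction of $y_j$ from $y_1,\dots,y_{j-1}$, divided by $\sqrt{1+\sigma_j^2/\lambda}$. Moreover, $A^\top A=\lambda(K+\lambda I_M)^{-1}$. Hence $\|A\|\le1$, and the vector of values of $g_i$ satisfies $\|Ag_i\|\le\sqrt\lambda B=\tau/2$.

Write $\xi_i=Y_i-g_i$ on these points. The event in question forces

$$s_j(A\xi_{i_j})_j\ge\theta/\sqrt2-\tau/2\ge\tau\qquad\text{for all }j\in I.$$

Let $s^{(i)}$ have entries $s_j$ where $j\in I$ and $i_j=i$, and zeros elsewhere. Summing the display over $I$ gives $\sum_i\langle A^\top s^{(i)},\xi_i\rangle\ge|I|\tau$. By independence, the left side is sub-Gaussian with variance proxy at most $|I|\sigma^2/b$. So the probability is at most

$$e^{-|I|b\tau^2/(2\sigma^2)}\le e^{-2\Lambda M}.$$

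A union bound over the at most $(2n|D|)^M\le e^{\Lambda M}$ choices finishes the proof. ∎

**Lemma 4.** *With probability at least $1-|D|e^{-\Lambda}$, every test has the following properties. If a pair wins, it is a mistake. If the null option wins, then $|q_i-Y_i|\le2\theta$ on $S$ for all $i$.*

*Proof.* Condition on $Y$ and the past. A pair with error at most $\theta$ has score at most $J$, so it wins with probability at most $e^{-J/2}$. If some pair has error above $2\theta$, its score exceeds $2J$, so the null option wins with probability at most $e^{-J/2}$. Each test therefore fails with probability at most $(n|D|+1)e^{-J/2}\le e^{-\Lambda}$. ∎

**Lemma 5.** *With probability at least $1-|D|e^{-\Lambda}$, every repair ends with $|v_i-Y_i|\le2\theta$ on $S$ for all $i$.*

*Proof.* Condition on $Y$ and the history before a repair. Put $\Phi_j=\sum_{x\in S,\,i}e^{a_j(x,i)}$ and $\pi_j=e^{a_j}/\Phi_j$. Let $U_j$ be the $\pi_j$-mass of the pairs with $|q_i^j(x)-Y_i(x)|>\theta$. Let $F_j$ be the fraction of the $m_j$ winners that are mistakes.

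Given the history before step $j$, the winners are independent draws from $\pi_j$. Each is independent of the predictor to which it is shown. Since $q^j$ is taken at a uniform position, $U_j$ and $F_j$ have the same conditional mean. By Azuma's inequality, with probability at least $1-e^{-\Lambda}$,

$$\sum_{j\le J}(U_j-F_j)\le\sqrt{2J\Lambda}=16\Lambda.$$

A doubling at step $j$ requires more than $m_j/8$ new points in $P$, and hence $m_j<8|D|$. So there are at most $\log_2(16|D|)\le1.5\Lambda$ doublings. At all other steps $F_j\le1/8$. Therefore $\sum_jF_j\le17.5\Lambda$ and $\sum_jU_j\le33.5\Lambda$.

The function $\ell$ takes values in $[0,1]$ and vanishes on $[-\theta,\theta]$, so $\Phi_{j+1}\le\Phi_j(1+(e-1)U_j)$. Since $\Phi_1\le n|D|$, every pair satisfies

$$a_{J+1}(x,i)\le\log\Phi_{J+1}\le\Lambda+33.5(e-1)\Lambda<64\Lambda=J/2.$$

Each $q^j$ with error at least $2\theta$ at $(x,i)$ contributes $1$ to $a_{J+1}(x,i)$. So more than half of the predictions are within $2\theta$ of $Y_i(x)$, and the median is too. ∎

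A *contender* in a lottery is a non-null option whose true total is within $1$ of the largest true total.

**Lemma 6.** *Let $N$ be the number of lotteries won by a non-null option. With probability at least $1-e^{-\Lambda}$, the number of contenders, summed over all lotteries, is at most $4N+4\Lambda$.*

*Proof.* Condition on $Y$ and the history before one lottery. Let $W$ be its number of contenders, let $I$ indicate a non-null winner, and let $p=\mathbb EI$.

For an option with score $a$ and Gumbel variable $G$, the quantity $e^{-a-G}$ is exponential with rate $e^a$. Regard it as the first arrival of a Poisson process of that rate, and superpose the processes of all options. The labels of the arrivals are i.i.d. and independent of their times. The winner is the label of the first arrival, at time $T$. Every contender arrives by time $eT$.

Thus $W\le I+W'$, where $W'$ counts the non-null arrivals in $(T,eT]$. The variable $W'$ is independent of $I$. It is Poisson with random mean $p(e-1)E$, where $E$ is standard exponential. Hence

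$$\mathbb E\,e^{W/4-I}\le\frac{1-p(1-e^{-3/4})}{1-p(e-1)(e^{1/4}-1)}\le1,$$

because $(e-1)(e^{1/4}-1)<1/2<1-e^{-3/4}$. The product of $e^{W/4-I}$ over successive lotteries is therefore a nonnegative supermartingale. The number of lotteries is bounded, so Markov's inequality applied at the end of the run gives the claim. ∎

**Proof of Theorem 1.** The sets $S$ and lists $Z$ of the ideal run are independent of the screening blocks. Condition on that run and apply Lemma 2 to each phase and each pair. Except with probability $2n|D|^2e^{-\Lambda}$, the estimates built on the ideal lists satisfy $|H_i-g_i|\le\tau$ on $S$ in every phase.

Also, $|Y_i-g_i|\le\tau$ on $D$ for all $i$, except with probability $2n|D|e^{-4\Lambda}\le e^{-\Lambda}$. Together with Lemmas 3–6, the total failure probability is at most $7n|D|^2e^{-\Lambda}\le\delta/2$. Assume that none of these failures occurs.

*The two runs coincide.* Suppose they agree up to some lottery. Since $|H_i-Y_i|\le2\tau$ on $S$, each screened total is within $2\tau J/\theta=1/4$ of the true total. So the ideal winner is shortlisted and selected, and every shortlisted pair is a contender. The claim follows by induction.

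*Safety.* By Lemmas 4 and 5, every phase has $|v_i-g_i|\le2\theta+\tau\le\epsilon/2$ on $S$. Thus $g_i$ is among the functions considered in step 4, and only safe points are added. All evaluations take place in $S$.

*Pace.* Every $u$ considered in step 4 is within $\epsilon$ of $g_i$ on $S$. So a phase replaces $S$ by a superset of $V_\epsilon(S)$, and it takes at most $J+2\le130\Lambda$ rounds. At termination $V_\epsilon(S)=S$. Monotonicity gives part 2 and the inclusion in part 3.

*Cost.* By Lemma 4, a phase with a repair contains $M'\ge1$ mistakes. The doubling rule gives $m_j\le16M'$ throughout that phase. With Lemma 3, this gives

$$N\le(16J+1)\cdot2\Gamma\le34J\Gamma.$$

By Lemma 6, at most $136J\Gamma+4\Lambda$ reference blocks are measured. The list $Z$ is independent, so at most $\Gamma$ screening blocks are measured. The total is at most $137J\Gamma$ blocks. Each round contains at least one block, and each block has $b$ evaluations. This proves the bounds in terms of $\Gamma$.

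For large enough $C'$, condition (2) implies $t\ge\max\{\lceil\sigma^2/\lambda\rceil,137Jb\}(3\gamma_t+1)$. Lemma 1 then completes part 3.

*Utility.* Given $S$, Lemma 2 shows that the estimate of $f$ is within $\zeta/2$ on $S$, except with probability $2|D|e^{-\Lambda}\le\delta/8$. This gives part 4. ∎

**Proof of Theorem 2.** Write $A_j=V_0^j(S_0)$ and $A_\infty=\bar V_0(S_0)$. Let $r(x)$ be the least $j$ with $x\in A_j$, or $\infty$ if there is none.

Suppose $r(x)\ge2$. Then $x\notin V_0(A_{r(x)-2})$. So there is another instance that agrees with the given one on $A_{r(x)-2}$ and in which $x$ is unsafe.

Let $E_x$ be the event that, for some $j<r(x)$, batch $j$ contains $x$ and each batch $l<j$ lies in $A_l$. On this event, all observations before batch $j$ come from $A_{r(x)-2}$. Hence $E_x$ has the same probability in both instances, and $\delta$-safety bounds it by $\delta$.

If the conclusion of the theorem fails, the first offending batch shows that some $E_x$ occurs. A union bound finishes the proof. ∎

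### A.2 Matérn kernels

Put $s=\nu+d/2$. Distances are in the maximum norm, and constants depend only on $d$ and the kernel. We use three classical facts.

**(F1)** The norm $\|\cdot\|_k$ is equivalent to the Sobolev norm of $H^s(X)$ (Wendland, 2005, Corollary 10.13, together with Sobolev extension). By Sobolev embedding, $|u(x)-u(x')|\le C\|u\|_k|x-x'|^{\min\{\nu,1/2\}}$.

**(F2)** For a cube $Q\subseteq X$ of side $a$, let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $s$. Then $\sup_Q|u-\Pi_Qu|\le Ca^\nu|u|_{s,Q}$, where $|u|_{s,Q}$ is the Sobolev–Slobodeckij seminorm. Over cubes with disjoint interiors, $\sum_Q|u|_{s,Q}^2\le C\|u\|_k^2$ (Birman and Solomyak, 1967; Dupont and Scott, 1980).

**(F3)** If $\pi$ is a polynomial of degree less than $s$ and $Q$ is a closed cube of side $a$, then $Q\cap\{\pi\ge0\}$ has at most $C$ connected components. Any two points of one component are joined inside it by a path of length at most $Ca$ (Yomdin and Comte, 2004, Chapter 4).

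**Lemma 7.** *For finite $D\subseteq X$ and $\lambda\le1$, we have $\Gamma\le C\lambda^{-d/(2\nu)}\log(2/\lambda)$.*

*Proof.* We use the projection argument of Vakili et al. (2021b). By (F2), $X$ can be divided into $O(\lambda^{-d/(2\nu)})$ cubes on which $|u-\Pi_Qu|\le\frac12\sqrt\lambda\,\|u\|_k$ for all $u$. The representers of the functionals $u\mapsto\Pi_Qu(x)$ span a subspace of dimension $N\le C\lambda^{-d/(2\nu)}$. Every $k(x,\cdot)$ is within $\sqrt\lambda/2$ of this subspace.

Projecting onto it splits the kernel matrix of an independent list of length $m$ into two positive semidefinite parts. One has rank at most $N$ and trace at most $m$. The other has trace at most $m\lambda/4$. By Lemma 1,

$$m\log2\le N\log\Big(1+\frac{m}{N\lambda}\Big)+\frac m4.$$

This implies $m\le CN\log(2/\lambda)$. ∎

**Lemma 8.** *Every $x\in\mathcal C$ is joined to $x_0$ by a path in $\{g\ge3\epsilon/4\}$ of length at most $C\kappa^{(d-1)/s}$.*

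*Proof.* Starting from $X$, split a dyadic cube $Q$ whenever $\sup_Q|g-\Pi_Qg|>\epsilon/8$. By (F2), at most $\min\{2^{jd},C\kappa^22^{-2j\nu}\}$ cubes of side $2^{-j}$ are split. In particular, the process stops.

For $d=1$, the sides of the final cubes sum to $1$. For $d\ge2$, they sum to at most

$$1+2^d\sum_{j\ge0}2^{-j}\min\{2^{jd},C\kappa^22^{-2j\nu}\}\le C\kappa^{(d-1)/s},$$

because the terms decay geometrically on both sides of $2^j=\kappa^{1/s}$.

Consider the components of $Q\cap\{\Pi_Qg\ge7\epsilon/8\}$ over all final closed cubes $Q$. These finitely many compact sets cover $\{g\ge\epsilon\}$ and lie in $\{g\ge3\epsilon/4\}$. They cover a path from $x_0$ to $x$. So some sequence of distinct components, each meeting the next, leads from $x_0$ to $x$.

Traverse each component using (F3). Each cube contributes at most $C$ components, so the total length is at most a constant times the sum of the sides. ∎

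Let $p$ be the dimension of the space of polynomials of degree less than $s$, and set $\eta=\epsilon/(16p+8)$. By (F1) and (F2), we can choose $\rho=c\kappa^{-1/\nu}\le1/3$ and $\Delta\in[\kappa^{-C},\rho]$ so that every $u$ with $\|u\|_k\le2B$ satisfies:

- $|u-\Pi_Qu|\le\eta$ on every cube $Q\subseteq X$ of side $3\rho$;
- $|u(x)-u(x')|\le\eta$ whenever $|x-x'|\le3\Delta$.

Let $D$ consist of $x_0$ and a uniform grid of mesh $\Delta$. In the next lemma, $V_\eta$ refers to the domain $D$, the seed $x_0$, the threshold $\epsilon/4$ and $L=\infty$.

**Lemma 9.** *Let $z_0,\dots,z_m\in D$ lie in a cube $Q\subseteq X$ of side $3\rho$. Suppose that consecutive points are within $3\Delta$ and that $g(z_j)\ge\epsilon/2$ for all $j$. If $z_0\in S$, then all the $z_j$ lie in $V_\eta^{\lceil C\log\kappa\rceil}(S)$.*

*Proof.* Let $\psi(x)\in[0,1]^p$ be the vector of monomials in coordinates that map $Q$ to the unit cube. A function $\tilde g$ on $D$ of norm at most $B$ extends to $X$ with the same norm. For $u=\tilde g-g$, write $\Pi_Qu=\langle\alpha,\psi\rangle$. This polynomial is bounded by $2B+\eta$ on $Q$, so $\|\alpha\|_\infty\le C_1B$ for a constant $C_1\ge1$.

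Put $\beta=\eta/(C_1B)$. Let $\mathcal E_j$ consist of $\psi(z_0),\dots,\psi(z_j)$ and the $p$ coordinate vectors multiplied by $\beta$. Let $\mathrm{vol}_j$ be the largest absolute determinant of $p$ vectors from $\mathcal E_j$. Then $\beta^p\le\mathrm{vol}_j\le p^{p/2}$.

Suppose $z_0,\dots,z_j\in S$ with $j<m$. Let $j'$ be the first index with $\mathrm{vol}_{j'}>2\,\mathrm{vol}_j$, or $m$ if there is none. If $|u|\le\eta$ on $S$, then $|\langle\alpha,y\rangle|\le2\eta$ for all $y\in\mathcal E_j$.

For $l<j'$, Cramer's rule expresses $\psi(z_l)$ in a basis attaining $\mathrm{vol}_j$, with coefficients at most $2$ in absolute value. Hence $|u(z_l)|\le(4p+1)\eta$. One more step gives $|u(z_{j'})|\le(4p+2)\eta=\epsilon/4$.

Thus $\tilde g\ge\epsilon/4$ at $z_0,\dots,z_{j'}$, and these points lie in $V_\eta(S)$. Each application of $V_\eta$ therefore either reaches $z_m$ or doubles the determinant. The determinant can double only $O(\log\kappa)$ times. ∎

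**Proof of Theorem 3, part 1.** Let $x\in\mathcal C$. Cut the path of Lemma 8 into at most $C\kappa^{(d-1)/s}/\rho\le C\kappa^\omega$ arcs of length at most $\rho$. Mark points along each arc at spacing at most $\Delta$, including its endpoints, and round them to $D$.

The rounded points of each arc satisfy the hypotheses of Lemma 9, and consecutive arcs share a rounded endpoint. So for $r=\lceil C\kappa^\omega\log\kappa\rceil$, the set $V_\eta^r(\{x_0\})$ contains a point within $\Delta$ of $x$.

Run Algorithm 1 on $D$ with threshold $\epsilon/4$ and accuracy $\eta$, for at most $r$ phases. Output all points of $X$ within $\Delta$ of $S$. On the event in the proof of Theorem 1, the output contains $\mathcal C$, and $g\ge\epsilon/4-\eta\ge0$ on it.

Here $\Lambda=O(\log(\kappa/\delta))$ and $1/\lambda=O(\kappa^2\Lambda^2)$. Theorem 1 and Lemma 7 now give both bounds. ∎

For the remaining parts, fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Let $\varphi_z(x)=3\epsilon\,\varphi((x-z)/\varrho)$. By (F1) and scaling, $\|\varphi_z\|_k\le C\epsilon\varrho^{-\nu}$ for $\varrho\le1$. Choose $\varrho=C\kappa^{-1/\nu}$ so that this norm is at most $B/2$.

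**Proof of Theorem 3, part 2.** *The instance.* Let $m=\lfloor c\kappa^{1/s}\rfloor$ and $w=1/m$. Divide $X$ into $m^d$ cubes of side $w$. Join their centers, in back-and-forth order, by a path of $m^d-1$ axis-parallel segments of length $w$. Let $x_0$ and $x_1$ be its endpoints.

Let $T_j$ be the $w/4$-neighborhood of the $j$-th segment. Segments with no common endpoint are at distance at least $w$. Hence

$$\operatorname{dist}(T_j,T_{j'})\ge w/2\qquad\text{whenever }|j-j'|\ge2.\tag{3}$$

Let $\chi$ be the indicator of the $w/8$-neighborhood of the path, convolved with a standard mollifier of radius $w/8$. Then $0\le\chi\le1$, $\chi=1$ on the path, and $\chi=0$ outside $\bigcup_jT_j$. Its derivatives of order $l$ are $O(w^{-l})$, so interpolation gives $\|\chi\|_{H^s}\le Cw^{-s}$.

Set $g=\epsilon(3\chi-1)$. For small enough $c$, we have $\|g\|_k\le B/2$. The safe set lies in $\bigcup_jT_j$. Since $g=2\epsilon$ on the path, $x_1\in\mathcal C$.

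*No jumps.* Take a $\varrho$-net of $X$ with at most $C\kappa^{d/\nu}$ points. For a net point $z$ with $|z-x_0|\ge2\varrho$, the function $g-\varphi_z$ is a valid instance. It is negative within distance $\varrho$ of $z$, and it equals $g$ at distance at least $2\varrho$ from $z$.

Consider the event that some batch comes within $\varrho$ of $z$ while all earlier batches stay at distance at least $2\varrho$. This event has the same probability under $g$ and $g-\varphi_z$, so its probability is at most $\delta$.

For $\delta\le c\kappa^{-d/\nu}$, with probability at least $1/2$ under $g$, none of these events occurs and the algorithm succeeds. Every point of every batch is then within $3\varrho$ of $x_0$ or of a point in an earlier batch. If $r$ rounds were used, tracing back from the output gives a chain of safe points from $x_0$ to $x_1$. It has at most $r+1$ steps, each of length at most $3\varrho$.

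*Counting steps.* Since $1/\nu>1/s$, we have $3\varrho<w/2$ for large $\kappa$. By (3), the chain must visit $T_1,T_3,T_5,\dots$ in order, and each passage takes at least $w/(6\varrho)$ steps. Therefore

$$r+1\ge\Big\lfloor\frac{m^d-2}{2}\Big\rfloor\frac{w}{6\varrho}\ge c\,\kappa^{(d-1)/s+1/\nu}=c\,\kappa^\omega.$$

For large $\kappa$, decreasing $c$ gives the same bound for $r$. ∎

**Proof of Theorem 3, part 3.** Take $g\equiv2\epsilon$, which has norm at most $B/2$ for large $\kappa$. Then $\mathcal C=X$. Choose at least $c\kappa^{d/\nu}$ centers $z\in X$ whose bumps $\varphi_z$ have disjoint supports that avoid the seed.

The output contains $z$ with probability at least $1-\delta$ under $g$, and with probability at most $\delta$ under $g-\varphi_z$. Let $N_z$ count the evaluations in the support of $\varphi_z$. The chain rule and the data-processing inequality for relative entropy give

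$$\frac{9\epsilon^2}{2\sigma^2}\,\mathbb E_gN_z\ \ge\ (1-2\delta)\log\frac{1-\delta}{\delta}\ \ge\ c\log\frac1\delta.$$

Summing over $z$ proves the claim. ∎

## B. ScreenOpt with dependent noise

Suppose each noise variable is only $\sigma$-sub-Gaussian conditionally on the earlier evaluations. We reduce this case to the independent one by randomized rounding. Let

$$A=B+C\sigma\sqrt{\Lambda+\log\big(2+(B+\sigma)/\epsilon\big)}.$$

Replace each evaluation by $n$ evaluations in the same round, and read only constraint $i$ from the $i$-th. Clip each reading to $[-A,A]$. Replace the clipped value $y$ by $\pm A$ with probabilities $(1\pm y/A)/2$.

Since $|g_i|\le B$ and $A-B\ge\sigma$, integrating the sub-Gaussian tail shows that clipping changes the conditional mean by at most $2\sigma e^{-(A-B)^2/(2\sigma^2)}$. So the conditional law of each rounded reading is within $e^{-(A-B)^2/(2\sigma^2)}$ in total variation of the law on $\{\pm A\}$ with mean $g_i(x)$. The latter law depends only on $(x,i)$, and it is $A$-sub-Gaussian about its mean.

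Run Algorithm 1 on the rounded readings, with $A$ in place of $\sigma$. It takes at most $2n|D|b$ readings. For a large enough absolute constant $C$, they can therefore be coupled with independent readings, except with probability $\delta/4$.

The proof of parts 1–3 of Theorem 1 used failure probability only $\delta/2$. So with probability at least $1-\delta$, safety, the certified region and both bounds on rounds are unchanged. The number of evaluations is at most $Cn\Lambda\Gamma(1+A^2\Lambda^3/\epsilon^2)$.
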